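# The Limit of an Unregularized Iterative Algorithm for Equilibrium Problems: A Sharp Inapproximability Threshold

Claude

*Autonomous unpublished manuscript*

We ask which common solution of a mixed equilibrium problem and a variational inclusion is selected when the regularizing term is deleted from an algorithm of Liou. Consider finite-dimensional problems with rational affine data, polyhedral constraints and a nonempty solution set $\Omega$. The solution nearest to the starting point $x_0$ is computable in polynomial time and predicts the limit within $\operatorname{dist}(x_0,\Omega)$. We prove that, for every fixed $\varepsilon\in(0,1)$, predicting the limit within $(1-\varepsilon)\operatorname{dist}(x_0,\Omega)$ is PSPACE-hard under Turing reductions. This holds already for the proximal point method applied to $x\ge0$, $Kx\ge0$, where $K$ is a skew-symmetric matrix written in binary. The hardness extends to the extragradient and primal-dual hybrid gradient methods.

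## 1. Introduction

Fix a real Hilbert space $H$ and a nonempty closed convex set $C\subset H$. Given a monotone bifunction $\Theta$, a convex function $\varphi$ and a mapping $F$, the mixed equilibrium problem asks for $u\in C$ with

$$\Theta(u,y)+\varphi(y)-\varphi(u)+\langle Fu,y-u\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$

Given a mapping $B$ and a maximal monotone operator $R$, the variational inclusion asks for $x$ with

$$0\in Bx+Rx.\tag{1.2}$$

We write $\Omega$ for the set of common solutions. If $C=\mathbb R^d_+$, $\Theta(x,y)=\langle Kx,y-x\rangle$ with $K^T=-K$, and all other data vanish, then $\Omega$ is the solution set of

$$x\ge0,\qquad Kx\ge0.\tag{1.3}$$

The normalized nonzero solutions of (1.3) are the optimal strategies of a symmetric zero-sum game.

Liou [1] studied the iteration

$$x_{n+1}=P_C\big[(I-\alpha_nA)J_{R,\lambda}(I-\lambda B)S_r(I-rF)x_n\big].\tag{1.4}$$

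Here $S_r$ and $J_{R,\lambda}$ are the resolvents of $(\Theta,\varphi)$ and $R$, the mappings $F$ and $B$ are inverse strongly monotone, and $A$ is strongly positive. When $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\alpha_{n+1}/\alpha_n\to1$, the theorem of [1] identifies the limit as the point $x^*\in\Omega$ satisfying $\langle Ax^*,y-x^*\rangle\ge0$ for all $y\in\Omega$. If $A=I$ and the origin is placed at $x_0$, this point is $P_\Omega x_0$.

In finite dimensions, (1.4) also converges when $\alpha_n\equiv0$, to a point $\bar x\in\Omega$. This case includes the proximal point method [2]. What the regularizing term provides there is a description of the limit. The question of describing $\bar x$ itself is the title of a paper of Lemaire [3]. For affine problems without inequality constraints, $\bar x=P_\Omega x_0$. In general, the distance from the iterates to each solution is nonincreasing, so

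$$\|\bar x-P_\Omega x_0\|\le\operatorname{dist}(x_0,\Omega).\tag{1.5}$$

Several other selection procedures are known to be hard to predict. Goldberg, Papadimitriou and Savani [4] proved PSPACE-completeness for homotopy methods and Lemke–Howson solutions in general games. Adler, Papadimitriou and Rubinstein [5] and Fearnley and Savani [6] obtained such results for simplex pivoting rules. Chatziafratis, Roughgarden and Wang [7] encoded polynomial-space computations in online gradient descent. Learning dynamics in general games are treated in [8, 9]. These results do not concern the iteration of one nonexpansive mapping. Such a mapping cannot magnify a small difference, so an answer computed in a tiny coordinate cannot simply be amplified afterwards.

In this paper we show that, unless $\mathrm P=\mathrm{PSPACE}$, no polynomial-time predictor improves (1.5) by any constant factor, even for (1.3). Thus the variational inequality solution of [1], with $A=I$ and the origin at $x_0$, is an optimal polynomial-time predictor of the unregularized limit in the worst case. The main step is to construct instances in which the iteration carries one coordinate vector almost exactly to another, whose index is PSPACE-hard to find.

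The proof borrows several ideas. Interactive proofs [10] were used for the inapproximability of games against nature in [11], and the description of probabilities by betting goes back to Ville [12]. Transport through fresh coordinates at decreasing speeds appears in Hundal's example [13]. Our amplification imitates the interaction-free measurement of Kwiat et al. [14]. The final pruning of lists follows [15, 16].

## 2. Preliminaries

From now on $H=\mathbb R^d$ with the Euclidean norm. Rational numbers are written in binary, and polyhedra are given by inequalities. A *formula* is a closed quantified Boolean formula. Deciding its truth is PSPACE-complete.

A *network* is a pair $(D,K)$, where $D$ is a rational polyhedral cone and $K$ is a rational skew-symmetric matrix. The operator $M=K+N_D$, with $N_D$ the normal cone, is maximal monotone.

**Lemma 2.1** (see [17, 18]). *For $x_0\in D$ there is a unique Lipschitz trajectory $x:[0,\infty)\to D$ with $x(0)=x_0$ and $-\dot x\in Mx$ almost everywhere. For every $f\in Mx_0$, it satisfies $\|\dot x\|\le\|f\|$ almost everywhere, and*

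$$\Big\|\big(I+\tfrac tnM\big)^{-n}x_0-x(t)\Big\|\le\frac{2t\|f\|}{\sqrt n}.\tag{2.1}$$

Trajectories are positively homogeneous in $x_0$. They have constant norm, because every element of $Mx$ is orthogonal to $x$. If $y$ is a Lipschitz curve in $D$ with an integrable *defect* $f(t)\in\dot y(t)+My(t)$, monotonicity gives

$$\frac12\frac{d}{dt}\|y-x\|^2\le\langle f,y-x\rangle,\qquad\|y(t)-x(t)\|\le\|y(0)-x(0)\|+\int_0^t\|f\|.\tag{2.2}$$

A *rest point* is a zero of $M$, that is, a point $z\in D$ such that $Kz$ lies in the dual cone $D^*$. By (2.2), the distance from a trajectory to a rest point is nonincreasing.

**Lemma 2.2** (see [19, 20]). *Rational convex quadratic programs can be solved exactly in polynomial time. If $\Pi=\{x:Gx\le b\}$ is nonempty and $G$ is rational, then $\operatorname{dist}(x,\Pi)\le\mathcal H\|(Gx-b)_+\|$ for all $x$, where $\log\mathcal H$ is bounded by a fixed polynomial in the encoding length of $G$.*

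Let $\psi$ be a conjunction of $q\ge3$ nonempty clauses in variables $\xi_1,\dots,\xi_m\in\{-1,1\}$, and let $\Gamma\subset\{1,\dots,m\}$. Let $W_m$ be the indicator of $\psi$. Define $W_{j-1}(\xi_1,\dots,\xi_{j-1})$ to be the mean of $W_j$ over $\xi_j$ if $j\in\Gamma$, and its maximum over $\xi_j$ otherwise.

**Lemma 2.3** (see [10]). *From a formula $\Phi$ one can compute in polynomial time a pair $(\psi,\Gamma)$ such that $W_0=1$ if $\Phi$ is true and $W_0\le1/3$ if $\Phi$ is false.*

This is Shamir's protocol, which has public coins and perfect completeness. The indices in $\Gamma$ are the coin tosses. At the end the prover also supplies the gate values of the verifier's circuit, and $\psi$ says that they are correct and that the circuit accepts.

## 3. Main Results

We begin by specifying the problems and the algorithm. We then construct the hard instances and deduce the threshold.

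An *affine instance* consists of the following rational data:

- a polyhedron $C$ and a point $x_0\in C$;
- $\varphi=0$ and $\Theta(x,y)=\langle Kx,y-x\rangle$, with $K$ a monotone matrix;
- a monotone affine mapping $R$;
- affine mappings $F$ and $B$ on $\mathbb R^d$ that are inverse strongly monotone with given constants $\alpha$ and $\beta$;
- parameters $0<r<2\alpha$ and $0<\lambda<2\beta$.

We require $\Omega\ne\emptyset$. The resolvents are $S_r=(I+rK+N_C)^{-1}$ and $J_{R,\lambda}=(I+\lambda R)^{-1}$.

**Algorithm 3.1.** Starting from $x_0$, set

$$x_{n+1}=Tx_n,\qquad T=P_CJ_{R,\lambda}(I-\lambda B)S_r(I-rF).\tag{3.1}$$

The mapping $T$ is averaged and $\operatorname{Fix}T=\Omega$. Hence $\|x_n-z\|$ is nonincreasing for each $z\in\Omega$, and $x_n\to\bar x\in\Omega$; see [21].

For (1.3) we take $r=1$, so that (3.1) is the proximal point method $x_{n+1}=S_1x_n$. For this problem we also consider the extragradient method [22],

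$$x_{n+1}=P_C\big(x_n-KP_C(x_n-Kx_n)\big),\tag{3.2}$$

and the primal-dual hybrid gradient method [23] for $\min_{x\ge0}\max_{y\ge0}\langle x,Ky\rangle$,

$$x_{n+1}=P_C(x_n-Ky_n),\qquad y_{n+1}=P_C\big(y_n+K^T(2x_{n+1}-x_n)\big).\tag{3.3}$$

The standard basis vectors are numbered $e_0,e_1,\dots$.

**Theorem 3.2.** *Let $\Phi_1,\dots,\Phi_N$ be formulas, at least one of them true, and let $\iota$ be the first index of a true one. Let $1/\varepsilon$ be a positive integer. In time polynomial in $1/\varepsilon$ and the length of the formulas, one can compute a rational skew-symmetric matrix $K$ with $\|K\|\le1/2$ such that:*

*(i) $e_1,\dots,e_N$ solve (1.3);*

*(ii) the proximal point method and method (3.2), started at $e_0$, converge to points within $\varepsilon$ of $e_\iota$;*

*(iii) method (3.3), started at $(e_0,e_0)$, converges to a point within $\varepsilon$ of $(e_\iota,e_\iota)$.*

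*Proof.* It suffices to obtain errors bounded by an absolute multiple of $\varepsilon$.

A *device* $(D,K,U,V)$ is a network whose cone lies in the nonnegative orthant, together with rational matrices $U$ and $V$ having orthonormal columns, such that

$$U^Tx\ge0,\quad V^Tx\ge0,\quad\forall x\in D.\tag{3.4}$$

Let $\|v\|=\|v'\|\le1$. The device *sends $v$ to $v'$ in time $\tau$ with error $\eta$* if $Uv\in D$, the point $Vv'$ is a rest point, and the trajectory from $Uv$ is within $\eta$ of $Vv'$ at time $\tau$. This property persists when $\tau$ is increased, or when $v$ and $v'$ are multiplied by the same number in $[0,1]$.

For a rational orthogonal matrix $O$, the device with $D=\{x\ge0:Ox\ge0\}$, $K=0$, $U=I$ and $V=O^T$ sends $v$ to $Ov$ without error, provided that both vectors are nonnegative. The case $O=I$ is the identity device. Taking a direct product with an identity device lets any device act on chosen coordinates of a longer vector.

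The argument has five steps:

1. Devices can be connected in series.
2. There is a device that diverts a small part of its input if a given formula is true, and none if it is false.
3. There is a network that carries $e_0$ close to $e_\iota$.
4. Its cone can be replaced by an orthant.
5. The discrete methods follow its trajectory.

***Proof of (1).*** Suppose that $(D_i,K_i,U_i,V_i)$ sends $v_{i-1}$ to $v_i$ in time $\tau\ge2$ with error $\eta\in(0,1]$, for $1\le i\le L$. We construct in polynomial time, without knowing the $v_i$, a device that sends $v_0$ to $v_L$ with error $2L\eta$, together with a time at which it does so.

Let $\kappa\ge1$ be a rational bound for all $\|K_i\|$, and let $\delta=\eta/(4\kappa\tau)$. Write points of $D=\prod D_i$ in blocks $(x^1,\dots,x^L)$. Let $X_{2i-2}$ act as $K_i$ on block $i$ and as zero elsewhere. For $i<L$, let $X_{2i-1}x$ have only the two blocks

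$$(X_{2i-1}x)^i=V_iU_{i+1}^Tx^{i+1},\qquad(X_{2i-1}x)^{i+1}=-U_{i+1}V_i^Tx^i.\tag{3.5}$$

All these matrices are skew-symmetric with norm at most $\kappa$. Put $K=\sum_{l=0}^{2L-2}\delta^lX_l$. The input matrix is $U_1$ in the first block, and the output matrix is $V_L$ in the last.

We define a comparison curve $y$ in phases $l=0,\dots,2L-2$. Time is measured from the start of each phase, and blocks that are not mentioned vanish.

- Phase $l=2i-2$ lasts $\tau\delta^{-l}$. Block $i$ follows the trajectory of device $i$ from $U_iv_{i-1}$, with time scaled by $\delta^l$. At the end it jumps, by at most $\eta$, to $V_iv_i$.
- Phase $l=2i-1$ lasts $(\pi/2)\delta^{-l}$. In it, $y^i=\cos(\delta^lt)V_iv_i$ and $y^{i+1}=\sin(\delta^lt)U_{i+1}v_i$.

In phase $l$ we have $y\in D$, $\|y\|\le1$ and $-\dot y-\delta^lX_ly\in N_D(y)$. We claim that also

$$-X_{l'}y\in N_D(y),\quad\forall l'<l.\tag{3.6}$$

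Let $l\in\{2i-2,2i-1\}$. The blocks before $i$ vanish, so $X_{l'}y=0$ for $l'<2i-3$. If $i>1$, the only possibly nonzero block of $X_{2i-3}y$ is block $i-1$, which equals $V_{i-1}U_i^Ty^i$. By (3.4), this vector lies in $D_{i-1}^*=-N_{D_{i-1}}(0)$. Finally, if $l=2i-1$, then $y^i$ is a rest point of device $i$, which settles $l'=2i-2$. This proves (3.6). The same verification shows that the endpoint $(0,\dots,0,V_Lv_L)$ is a rest point.

Since $N_D(y)$ is a convex cone, $y$ has defect $\sum_{l'>l}\delta^{l'}X_{l'}y$ in phase $l$. Its norm is at most $2\kappa\delta^{l+1}$, so each phase contributes at most $2\kappa\tau\delta=\eta/2$ to the integral in (2.2). Adding the $L$ jumps gives an error of at most $2L\eta$. The total duration is at most $2\tau\delta^{2-2L}$.

***Proof of (2).*** We prove the following statement.

*From a formula $\Phi$ one can compute $\theta_*>0$, with $1/\theta_*$ polynomially bounded in the length of $\Phi$, having this property. Given a rational $\eta\in(0,1/3]$, one can compute in polynomial time a device, and a time at which it sends the scalar $1$ to $(\cos\theta,\sin\theta)$ with error $12\eta$, where*

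$$\theta=0\ \text{ if }\Phi\text{ is false},\qquad\theta_*\le\theta\le\pi/2\ \text{ if }\Phi\text{ is true}.\tag{3.7}$$

We call this device a *tester*. It is essential that $\theta_*$ does not depend on $\eta$.

*Construction.* Take $(\psi,\Gamma)$ from Lemma 2.3. Let $p=a^2$ be the least perfect square exceeding $2m+q$, and put

$$\rho=4p+\frac{m+1}{16p},\quad u_0=4p-\frac{m+1}{16p},\quad\gamma=\frac1{8(m+q)},\quad\theta_*=\frac\gamma\rho,\quad\tau=1+\frac8\eta.$$

Then $\rho^2=u_0^2+m+1$ and $3p\le u_0<\rho\le5p$. Let $\Lambda$ be the least integer with

$$\Lambda\ge(14/\gamma)^m,\qquad\Lambda\ge12p^2\rho\tau/\eta,\tag{3.8}$$

and put $\omega_j=\Lambda^{4j}$ for $0\le j\le m$. All these numbers have polynomial encoding length.

The network has coordinates $h,k,u$ and $c_j,s_j$ for $1\le j\le m$. It also has *light variables*:

- $b_j$ for $j\in\Gamma$, of level $j$;
- $g_j$ for $j\in\Gamma$ and $\ell_i$ for $1\le i\le q$, all of level $m+1$.

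A light variable $w$ of level $j$ is stored as the Euclidean coordinate $\Lambda^{1-2j}w$. One may think of $b_j$ as a bet on the sign of $c_j$, and of $g_j$ as its gain.

The cone $D$ is defined by two groups of inequalities. The first group is

$$\begin{aligned}
g_j-\sigma b_j+\sigma c_j&\le h&&(j\in\Gamma,\ \sigma=\pm1),\\
\ell_i+2\sigma c_j&\le h&&(\text{clause }i\text{ contains the literal }\xi_j=\sigma),\\
-3\textstyle\sum_{j\in\Gamma}g_j-\sum_i\ell_i&\le(q-2)h,\\
\pm w&\le3h&&(w\text{ light}).
\end{aligned}\tag{3.9}$$

The second group is

$$\pm pc_j\le u,\qquad\pm ps_j\le u,\qquad k\ge0.\tag{3.10}$$

The matrix $K$ is chosen so that $\dot x=-Kx$ reads

$$\dot c_j=\omega_js_j,\quad\dot s_j=-\omega_jc_j,\quad\dot u=-k,\quad\dot k=u,\tag{3.11}$$

with all other coordinates constant. Let $x^\circ\in D$ have $h=1$, $u=u_0$, all $s_j=1$, and all other coordinates zero. Its norm is $\rho$. Set $U=x^\circ/\rho$ and $V^Tx=(k,h)$. Condition (3.4) holds because $h,k,u\ge0$ and $\sum s_j\ge-u$ on $D$. A point with $h,k\ge0$ and all other coordinates zero is a rest point, since $u\ge0$ on $D$.

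To place $D$ in an orthant, note that $\|(c,s)\|\le u/a$ on $D$, and that the light coordinates have Euclidean norm at most $3ah/\Lambda\le h/a$. Pad each of the groups $(u,c,s)$ and $(h,\text{light coordinates})$ to dimension $p$ with coordinates constrained to vanish. In each group apply the rational reflection exchanging the first basis vector with $(1,\dots,1)/a$. The image of $D$ is then nonnegative. As this change is an isometry, we continue in the original coordinates.

Let $x(t)$ be the trajectory from $x^\circ$. Almost everywhere, $-\dot x-Kx$ is a nonnegative combination of the outer normals of the active constraints. In each inequality of (3.9) the coefficient of $h$ is at least $1$, so the multipliers of that group sum to at most $\dot h$. Consequently,

$$\dot h\ge0,\qquad|\dot b_j|\le\Lambda^{4j-2}\dot h,\qquad\dot k\ge u,\qquad\dot u\ge-k,\tag{3.12}$$

and the group (3.9) contributes at most $2\dot h$ in absolute value to each $\dot c_j$.

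*The final state.* Since $\dot k\ge u$ and $k\le\rho$, there is $t_1\in[1,\tau]$ with $u(t_1)\le\rho\eta/8$. At that time the coordinates other than $h$ and $k$ have norm at most $2u(t_1)+3a\rho/\Lambda\le\rho\eta/2$. Define $\vartheta,\vartheta_0\in[0,\pi/2]$ by

$$\sin\vartheta=h(t_1)/\rho,\qquad\sin\vartheta_0=1/\rho.$$

Because $\|x(t_1)\|=\rho$, the point $x(t_1)/\rho$ is within $\eta$ of the rest point $V(\cos\vartheta,\sin\vartheta)$. Thus the device sends $1$ to $(\cos\vartheta,\sin\vartheta)$ in time $\tau$ with error $\eta$. Moreover, $\vartheta\ge\vartheta_0$.

*The case of a false formula.* We show that $h(t_1)\le1+\eta$. For $\xi\in\{-1,1\}^m$ and $j\in\Gamma$ put

$$b_j(\xi)=\tfrac12\big[W_j(\xi_1,\dots,\xi_{j-1},1)-W_j(\xi_1,\dots,\xi_{j-1},-1)\big],\qquad g_j(\xi)=\xi_jb_j(\xi).$$

Put $\ell_i(\xi)=-1$ if clause $i$ is satisfied, and $\ell_i(\xi)=3$ otherwise. We have $g_j=W_j-W_{j-1}$ for $j\in\Gamma$, and $W_j\le W_{j-1}$ for $j\notin\Gamma$. Hence

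$$\sum_{j\in\Gamma}g_j\ge W_m-W_0\ge W_m-\tfrac13.$$

The left side of the third inequality in (3.9) is therefore at most $q-2$ when $\psi(\xi)$ holds, and at most $q-3$ otherwise. The other inequalities are immediate, using $|b_j|\le1/2$. So (3.9) holds with $h=1$ and $c=\xi$.

Extend each of these functions multilinearly to $[-1,1]^m$. The extension at $c$ is the expectation over independent signs with means $c_j$, so (3.9) still holds with $h=1$. The extensions and their partial derivatives are bounded by $3$. A variable of level $j$ depends only on $c_1,\dots,c_{j-1}$.

Now let $(\tilde u,\tilde k,\tilde c,\tilde s)$ be the trajectory of the smaller network defined by (3.10) and (3.11) alone, with the same initial values. The active constraints do not increase $\tilde c_j^2+\tilde s_j^2$, so this quantity stays at most $1$. The multipliers of the constraints involving $u$ sum to $\dot{\tilde u}+\tilde k$, whose integral over $[0,\tau]$ is at most $\rho(1+\tau)$. Therefore

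$$\int_0^\tau|\dot{\tilde c}_j|\le\omega_j\tau+p\rho(1+\tau)\le3p\rho\tau\omega_j.\tag{3.13}$$

Complete this trajectory to a curve $\tilde x$ in $D$ by setting $\tilde h=1$ and $\tilde w=w(\tilde c)$ for each light variable. A normal to the smaller cone, extended by zeros, is normal to $D$ at $\tilde x$. Thus the velocity of the light coordinates is a defect of $\tilde x$.

By (3.13), a variable $\tilde w$ of level $j$ has total variation at most $9mp\rho\tau\omega_{j-1}$ on $[0,\tau]$. Also $|w-\tilde w|\le6\rho$, and the weight of this variable in the inner product is $\Lambda^{2-4j}=\Lambda^{-2}/\omega_{j-1}$. There are fewer than $p$ light variables, and $\|x(0)-\tilde x(0)\|^2\le9p\Lambda^{-2}$. The first inequality in (2.2), together with (3.8), gives

$$\|x(t)-\tilde x(t)\|^2\le(9p+108mp^2\rho^2\tau)\Lambda^{-2}\le\eta^2,\quad0\le t\le\tau.\tag{3.14}$$

Hence $h(t_1)\le1+\eta$, which implies $\vartheta\le\vartheta_0+\eta$.

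*The case of a true formula.* We show that $h(1)>1+\gamma$. Suppose otherwise. On $I_0=[0,\gamma]$ we have $u\ge u_0-\rho\gamma>2p$. So the constraints on $c_j,s_j$ in (3.10) are inactive as long as $\|(c_j,s_j)\|\le2$. During that time each pair follows the rotation (3.11), with a forcing term whose norm has integral at most $2\gamma$. By continuity these constraints stay inactive on all of $I_0$, and

$$|c_j(t)-\sin\omega_jt|\le2\gamma,\quad t\in I_0.\tag{3.15}$$

Write $\Delta(I)$ for the increment of $h$ on an interval $I$. We choose signs $\xi_j$ and nested intervals $I_0\supset I_1\supset\dots\supset I_m$ such that

$$|I_j|=\gamma/\omega_j,\qquad\Delta(I_j)\le(14/\gamma)^j/\omega_j,\qquad W_j(\xi_1,\dots,\xi_j)=1.\tag{3.16}$$

These conditions hold for $j=0$. Given $I_{j-1}$, it contains at least $\gamma\omega_j/(14\omega_{j-1})$ nonoverlapping intervals of length $7/\omega_j$. One of them, say $I'$, satisfies $\Delta(I')\le(14/\gamma)^j/\omega_j$.

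If $j\notin\Gamma$, choose $\xi_j$ with $W_j=1$. If $j\in\Gamma$, both signs give $W_j=1$. In this case (3.12) and (3.8) show that $b_j$ varies on $I'$ by at most $(14/\gamma)^j\Lambda^{-2}\le\gamma$. We can therefore choose $\xi_j$ so that $\xi_jb_j\le\gamma$ throughout $I'$.

Since $7>2\pi+\gamma$, the interval $I'$ contains an interval $I_j$ of length $\gamma/\omega_j$ at whose left endpoint $\xi_j\sin\omega_jt=1$. This establishes (3.16). By (3.15), we also have $\xi_jc_j\ge1-3\gamma$ on $I_j$.

The resulting assignment satisfies $\psi$. At any time in $I_m$, the first two lines of (3.9) give $g_j\le5\gamma$ and $\ell_i\le-1+7\gamma$. The third line then gives

$$q-(15m+7q)\gamma\le(q-2)(1+\gamma).$$

This implies $2\le(15m+8q)\gamma$, contrary to the choice of $\gamma$. Therefore $h(t_1)\ge h(1)>1+\gamma$, and $\vartheta\ge\vartheta_0+\theta_*$.

*Completion of the tester.* By bisection on $\tan(\vartheta_1/2)$, find $\vartheta_1\ge0$ in $[\vartheta_0-\eta,\vartheta_0]$ with rational sine and cosine. If $\Phi$ is false, our device sends $1$ to $(\cos\vartheta_1,\sin\vartheta_1)$ with error $3\eta$. If $\Phi$ is true, it sends $1$ to $(\cos\vartheta,\sin\vartheta)$ with error $\eta$, and $\vartheta-\vartheta_1\ge\theta_*$. Use (1) to follow it by the rotation through $-\vartheta_1$. This gives (3.7) with error $12\eta$.

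***Proof of (3).*** Let $\theta_*$ now be the smallest of the constants for $\Phi_1,\dots,\Phi_N$. Put

$$Q=12/\varepsilon^2,\qquad Q'=\lceil2/\theta_*^2\rceil,\qquad\chi_l=2\arctan(l/Q)\quad(0\le l\le Q).$$

The angles $\chi_l-\chi_{l-1}$ have rational sines and cosines, are at most $2/Q$, and sum to $\pi/2$.

Begin with $v=(1,0,\dots,0)\in\mathbb R^N$. For each stage $i=1,\dots,N-1$, perform the following round for $l=1,\dots,Q$:

- rotate the plane of coordinates $i,i+1$ through $\chi_l-\chi_{l-1}$;
- pass coordinate $i+1$ through $Q'$ successive testers for $\Phi_i$.

The first output of each tester becomes coordinate $i+1$. Its second output is appended to $v$ as a new coordinate, which is never changed again.

We follow the exact vectors prescribed by these devices, all of which have norm $1$. The testers of one round leave coordinate $i+1$ unchanged if $\Phi_i$ is false. If $\Phi_i$ is true, they multiply it by a factor in $[0,1/2]$, because $\cos\theta\le e^{-\theta^2/2}$ on $[0,\pi/2]$. At the start of stage $i$, coordinate $i+1$ is zero. After the $l$th rotation, the polar angle in the plane of coordinates $i,i+1$ is therefore at most $\chi_l\le\pi/2$. So all the vectors are nonnegative, as the rotation devices require.

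Each stage $i<\iota$ moves the whole vector from coordinate $i$ to coordinate $i+1$. If $\iota<N$, let $(y_l,z_l)$ be coordinates $\iota,\iota+1$ after round $l$ of stage $\iota$. Then $z_l\le(z_{l-1}+2/Q)/2$, so $z_l\le2/Q$. It follows that

$$y_l\ge y_{l-1}-\frac2{Q^2}-\frac2Qz_{l-1}\ge y_{l-1}-\frac6{Q^2}.\tag{3.17}$$

Later stages do not change coordinate $\iota$. In every case, then, the final unit vector has coordinate $\iota$ at least $1-6/Q$. It is within $\sqrt{12/Q}=\varepsilon$ of the corresponding basis vector.

Add one identity device at the beginning and two at the end. The total number $L$ of devices is polynomially bounded and does not depend on the accuracy of the testers. Give each tester error $\varepsilon/(2L)$, and apply (1). Name the first basis vector of the first block $e_0$, and the first $N$ basis vectors of the last block $e_1,\dots,e_N$.

We have computed a network $(D,K)$, with $D$ inside the orthant, and a time $\tau$ such that the trajectory $\tilde x$ from $e_0$ satisfies

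$$\|\tilde x(\tau)-e_\iota\|\le2\varepsilon.\tag{3.18}$$

Because the last two devices are identities, (3.5) gives $e_i\in D$ and $Ke_i\ge0$ for $1\le i\le N$.

***Proof of (4).*** Write $D=\{x\ge0:Gx\le0\}$. For $\zeta>0$, consider the network whose cone is the whole nonnegative orthant and whose matrix is

$$\widehat K=\begin{pmatrix}K&\zeta G^T\\-\zeta G&0\end{pmatrix}.\tag{3.19}$$

We have $\widehat K(e_i,0)\ge0$ for $1\le i\le N$. Let $(x,y)$ be the trajectory from $(e_0,0)$, and let $\kappa\ge\|K\|$.

Since $Ge_0\le0$, the value of the monotone operator at $(e_0,0)$ contains $(Ke_0,0)$. Lemma 2.1 gives $\|\dot y\|\le\kappa$. Also $\dot y\ge\zeta Gx$ coordinatewise, so Lemma 2.2 gives $\operatorname{dist}(x,D)\le\mathcal H\kappa/\zeta$.

Put $f=-\dot{\tilde x}-K\tilde x\in N_D(\tilde x)$, so that $\|f\|\le2\kappa$. Using skew symmetry, $\tilde x\ge0$ and $G\tilde x\le0$, we obtain

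$$\begin{aligned}
\frac12\frac d{dt}\big(\|x-\tilde x\|^2+\|y\|^2\big)&\le\zeta\langle G\tilde x,y\rangle+\langle f,x-\tilde x\rangle\\
&\le\|f\|\operatorname{dist}(x,D)\le2\mathcal H\kappa^2/\zeta.
\end{aligned}\tag{3.20}$$

Take $\zeta=\lceil4\mathcal H\kappa^2\tau/\varepsilon^2\rceil$, which has polynomial encoding length, and identify $e_i$ with $(e_i,0)$. By (3.18) and (3.20), the new trajectory is within $3\varepsilon$ of $e_\iota$ at time $\tau$.

***Proof of (5).*** Let $\hat\kappa\ge\max\{1,\|\widehat K\|\}$ be rational, and put $n_0=\lceil(2\hat\kappa\tau/\varepsilon)^2\rceil$. The matrix in the theorem is $(\tau/n_0)\widehat K$, which we now call $K$. It satisfies (i) and $n_0\|K\|^2\le\varepsilon^2/4$. In particular, $\|K\|\le1/2$. By (2.1),

$$\|S_1^{n_0}e_0-e_\iota\|\le4\varepsilon.\tag{3.21}$$

Since $e_\iota\in\Omega$, the same bound holds for the limit of the proximal point method.

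For $x\in C$ we have $S_1x=P_C(x-KS_1x)$ and $\|S_1x-x\|\le\|K\|\|x\|$. Therefore

$$\|x'-x\|\le2\|K\|\|x\|\quad\Longrightarrow\quad\|P_C(x-Kx')-S_1x\|\le3\|K\|^2\|x\|.\tag{3.22}$$

A step of (3.2) has this form. So does a step of (3.3), for the skew-symmetric operator $(x,y)\mapsto(Ky,Kx)$ on $C\times C$. The resolvent of that problem maps $(x,x)$ to $(S_1x,S_1x)$.

Both methods converge, and their distances to each solution are nonincreasing. For (3.2) this holds in the Euclidean norm [22]. For (3.3) it holds in the norm defined by a matrix with spectrum in $[1-\|K\|,1+\|K\|]$; see [24]. In both cases the Euclidean distance to a solution can never grow by more than a factor of $2$.

Applied to the solution $0$, this bounds the norms of the iterates by $3$. By (3.22) and the nonexpansiveness of the resolvent, iterate $n_0$ is within $9n_0\|K\|^2\le3\varepsilon$ of the corresponding proximal iterate. Now use (3.21) and the solution $e_\iota$, or $(e_\iota,e_\iota)$. Each limit is within $18\varepsilon$ of the stated point, which proves the theorem. ∎

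With $N=2$, Theorem 3.2 says that it is PSPACE-hard to tell whether the limit is close to $e_1$ or close to $e_2$. Larger values of $N$ give the exact threshold.

**Theorem 3.3.** *Let $\bar x$ be the limit of Algorithm 3.1 on an affine instance. For a fixed $c>0$, consider the task of finding a rational point $y$, of polynomial encoding length, with*

$$\|y-\bar x\|\le c\operatorname{dist}(x_0,\Omega).\tag{3.23}$$

*(i) If $c\ge1$, the task is solved in polynomial time by $y=P_\Omega x_0$.*

*(ii) If $c<1$, it is PSPACE-hard under polynomial-time Turing reductions, even for problem (1.3) with $x_0=e_0$ and $\|K\|\le1/2$. The same is true for method (3.2), and for method (3.3) with starting point $(e_0,e_0)$ and the set of saddle points in place of $\Omega$.*

*(iii) For every $c>0$, the task for Algorithm 3.1 can be solved in polynomial space.*

Parts (i) and (iii) use standard arguments and show that (ii) is sharp.

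***Proof of (i).*** The estimate is (1.5). Write $C=\{x:Gx\le b\}$. The solutions of (1.1) are the $x$-components of the minimizers of the convex quadratic function $\langle Kx+Fx,x\rangle+\langle b,\nu\rangle$, subject to

$$Gx\le b,\qquad\nu\ge0,\qquad Kx+Fx+G^T\nu=0.$$

Indeed, on this set the objective equals the complementarity gap $\langle\nu,b-Gx\rangle$. One minimizer determines the polyhedron of all minimizers: they are the feasible points with the same gradient and the same value of the linear term. Adding the affine equations (1.2) and minimizing $\|x-x_0\|^2$ is a second convex quadratic program. Lemma 2.2 applies to both.

***Proof of (ii).*** Choose an integer $s$ with $c\le1-2/s$, and suppose that we have an oracle for (3.23).

Given formulas $\Phi_1,\dots,\Phi_N$ of which exactly one is true, apply Theorem 3.2 with $\varepsilon=1/s$. Since $0\in\Omega$, we have $\operatorname{dist}(e_0,\Omega)\le1$. The oracle therefore returns $y$ with $\|y-e_\iota\|\le1-1/s$. Let $\mathcal I$ be the set of all $i\in\{1,\dots,N\}$ with $\|y-e_i\|\le1-1/s$. Then

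$$\Big(1-\frac1s\Big)^2\ge\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\|y-e_i\|^2\ge1-\frac1{|\mathcal I|},\tag{3.24}$$

so $|\mathcal I|\le s$. We have found a list of at most $s$ indices containing the true one. The same argument applies to (3.2), and to (3.3) after dividing all vectors by $\sqrt2$.

Next, for arbitrary formulas $\Psi_1,\dots,\Psi_t$, we can list at most $s$ bit strings that include their string of truth values. Given such a list for the first $j$ formulas, extend each string in both ways. For each extended string, form the formula asserting that it gives the first $j+1$ truth values. Exactly one of these formulas is true, so the preceding paragraph reduces the list to size at most $s$ again.

Finally, we evaluate any collection of at most $s$ prenex formulas with $n$ quantifiers each, by recursion on $n$. The case $n=0$ is immediate. For $n>0$, substitute both values for the outermost variable of each formula. This gives at most $2s$ formulas, for which we list at most $s$ distinct candidate strings of truth values.

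We can choose at most $s-1$ positions that distinguish all the candidates. To do so, repeatedly add a position separating two candidates that are not yet distinguished; each addition increases the number of classes. One recursive call evaluates the formulas in these positions. This identifies the correct candidate, and hence the values of the original formulas.

There is one recursive call per quantifier, so the reduction runs in polynomial time.

***Proof of (iii).*** Here "poly" denotes a polynomial in the encoding length of the instance. Since $T$ is averaged, with a constant determined by the rational parameters, $\|x_n-Tx_n\|\le2^{\rm poly}/\sqrt n$.

Following Robinson [25], split the graph of $T$ according to the active constraints. Each piece is the projection of a polyhedron of polynomial encoding length. On each piece, the minimum of $\|x-Tx\|_\infty$ is the value of a linear program, so it is either zero or at least $2^{-\rm poly}$. When it is zero, Lemma 2.2 gives $\operatorname{dist}(x,\Omega)\le2^{\rm poly}\|x-Tx\|$ on that piece. Hence, for $n\ge2^{\rm poly}$,

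$$\|x_n-\bar x\|\le2\operatorname{dist}(x_n,\Omega)\le2^{\rm poly}/\sqrt n.\tag{3.25}$$

By (i), either $x_0\in\Omega$, in which case $\bar x=x_0$, or $\operatorname{dist}(x_0,\Omega)\ge2^{-\rm poly}$. So $2^{\rm poly}$ iterations suffice for (3.23). Each evaluation of $T$ takes polynomial time by Lemma 2.2. Rounding errors only add, because $T$ is nonexpansive. We may therefore keep polynomially many bits in each iterate and in the iteration counter. ∎

**Remark 3.4.** For problem (1.3), iteration (1.4) with $A=I$, $r=1$ and $\alpha_n\in[0,1)$ gives $x_n=\prod_{j<n}(1-\alpha_j)\,S_1^nx_0$. If $\sum\alpha_n=\infty$, the limit is $0$. If $\sum\alpha_n<\infty$, the limit is a positive multiple of $\bar x$, and Theorem 3.2 shows that locating its largest coordinate is PSPACE-hard. On these problems, the divergence condition of [1] is exactly what separates a trivial limit from an intractable one.

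**Remark 3.5.** The matrices in Theorem 3.2 have polynomial encoding length, but their entries span exponentially many orders of size in the sense that their ratios can be exponentially large. The iteration may need exponentially many steps to approach its limit. Some such feature is necessary unless $\mathrm P=\mathrm{PSPACE}$, since a limit approached in polynomially many steps can be predicted by running the algorithm.
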